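# The Limits of Black-Box Balancing: Tight Trade-offs for Online Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahdian, Nazerzadeh and Saberi showed how to stay within a factor $1+\varepsilon$ of an untrusted online algorithm while losing a factor $1+1/\varepsilon$ in the competitive ratio. We ask whether this loss is necessary. For metric facility location with a known bound $n$ on the number of clients and $n^{-1/2}\le\varepsilon\le1$, we determine the optimal deterministic and randomized ratios up to constant factors, for every spread of opening costs. With equal opening costs, the randomized ratio is $\Theta(1/\varepsilon+\ln n/\sqrt{\varepsilon\ln\ln n})$ once $\varepsilon\le1/\ln\ln n$. At $\varepsilon=1/\ln^2n$ this beats every deterministic algorithm by a factor $\Theta(\ln n/\ln\ln n)$. For load balancing and Steiner tree, in the corresponding range of $\varepsilon$, even randomized algorithms must lose a factor of order $1/\varepsilon$. The same holds for set cover, up to a polynomial change in the instance size.

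## 1 Introduction

An online algorithm built on a forecast can be excellent on typical inputs and very poor on others. Its user would like a worst-case guarantee that adds only a small fraction to the cost when the forecast is good. This paper studies how strong such a guarantee can be.

We work in the framework of Mahdian, Nazerzadeh and Saberi [19]. With each request, an optimistic algorithm $\mathcal O$ recommends a feasible way to serve it. The requests and recommendations are fixed in advance and revealed one at a time. We write $V_{\mathcal A}$ for the cost of an algorithm $\mathcal A$, and OPT for the offline optimum. The following terms are adapted from [18].

**Definition 1.** *An online algorithm $\mathcal A$ is $(1+\varepsilon)$-consistent if $\mathbb E[V_{\mathcal A}]\le(1+\varepsilon)V_{\mathcal O}$, and $R$-robust if $\mathbb E[V_{\mathcal A}]\le R\cdot\mathrm{OPT}$, for every input and every sequence of recommendations.*

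For load balancing, set cover, facility location and generalized Steiner tree, Theorems 3 and 4 of [19] combine $\mathcal O$ with any online algorithm $\mathcal P$. The combination is deterministic and satisfies

$$V_{\mathcal A}\le\min\{(1+\varepsilon)V_{\mathcal O},\ (1+1/\varepsilon)V_{\mathcal P}\}.\tag{1}$$

Hence a competitive ratio $\rho$ yields robustness $O(\rho/\varepsilon)$. We call this the *black-box bound*. The factors in (1) are shown in [19] to be optimal for deterministic algorithms against a suitably chosen $\mathcal P$. Those examples have two requests, so they leave room for any robustness between $\rho+1/\varepsilon$ and $\rho/\varepsilon$. For ad allocation, the same paper beats its own black box by comparing directly with OPT, and that trade-off has since been improved [10, 17]. We examine whether the four minimization problems admit such an improvement.

Our main result concerns metric facility location. Without recommendations, the optimal ratio is of order $\rho=\ln n/\ln\ln n$, with or without randomization [11]. Suppose that $n$ is known, that $n^{-1/2}\le\varepsilon\le1$, and that opening costs differ by a factor of at most $\kappa$. We prove that the optimal robustness of a $(1+\varepsilon)$-consistent algorithm is

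$$\Theta\left(\frac1\varepsilon+\rho\min\left\{\frac1\varepsilon,\sqrt{\frac{\kappa\ln\ln n}{\varepsilon}}\right\}\right)\quad\text{and}\quad\Theta\left(\frac{\ln n}{\varepsilon\ln(\ln n+1/(\kappa\varepsilon))}\right)$$

for randomized and deterministic algorithms, respectively. For equal opening costs there are three regimes, shown below up to constant factors.

| Range of $1/\varepsilon$ | Black box | Optimal deterministic | Optimal randomized |
|---|---|---|---|
| $1$ to $\ln\ln n$ | $\rho/\varepsilon$ | $\rho/\varepsilon$ | $\rho/\varepsilon$ |
| $\ln\ln n$ to $\rho\ln n$ | $\rho/\varepsilon$ | $\rho/\varepsilon$ | $\ln n/\sqrt{\varepsilon\ln\ln n}$ |
| $\rho\ln n$ to $\sqrt n$ | $\rho/\varepsilon$ | $\ln n/(\varepsilon\ln(1/\varepsilon))$ | $1/\varepsilon$ |

Thus the black-box bound stops being optimal at $\varepsilon\approx1/\ln\ln n$. In the last regime the randomized ratio does not depend on $n$. At $\varepsilon=1/\ln^2n$, randomization saves the entire factor $\rho$.

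For the other three problems we prove lower bounds of the black-box form, valid for randomized algorithms.

Facility location with predictions has been studied in several models [2, 4, 7, 12, 15]. Those papers focus on the dependence on the prediction error or on the amount of advice, and allow a constant factor or more when the predictions are good. We know of no published improvement on the order $\rho/\varepsilon$ under Definition 1. Lower bounds on the trade-off between consistency and robustness are known for ski rental and scheduling [22], and Ali [1] studies consistency near one for metric matching.

Section 2 treats load balancing, and Section 3 treats set cover and Steiner tree. Section 4 proves the main result and can be read on its own. All hidden constants are absolute, and the size parameters are assumed to exceed an absolute constant.

## 2 Online Load Balancing

There are $m$ servers. Job $j$ adds load $l_{ij}$ to the server $i$ that receives it, and the cost is the maximum load. Aspnes et al. [5] give a deterministic $O(\ln m)$-competitive algorithm, so the black-box bound is $O(\ln m/\varepsilon)$.

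All our lower bounds develop the device behind the two-request examples of [19]. On a *main sequence*, OPT is far below $V_{\mathcal O}$. The input may end there. It may also go on with a *closing sequence*, which is free for $\mathcal O$ and cancels what the algorithm saved by deviating. Consistency on the longer input then forces a high cost on the shorter one.

**Example.** We add spare servers to the halving construction of Azar, Naor and Rom [6]. Let $L=\lfloor\frac13\log_2m\rfloor$ and $A=\lfloor L/(4\varepsilon)\rfloor$. Let $U_0$ be a set of $A2^L$ servers, and let $U_j$ be a uniformly random half of $U_{j-1}$.

Stage $j=1,\dots,L$ has $2^{L-j}$ new spare servers and $A$ jobs for each of them. Such a job has load $1$ on its spare server and on the servers in $U_{j-1}$, and infinite load elsewhere. $\mathcal O$ recommends the spare server. The closing sequence consists of $A$ unit jobs that can run only on one uniformly random server $u\in U_L$. For $m^{-1/2}\le\varepsilon\le1$, the example has at most $m$ servers and at most $m$ jobs.

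**Lemma 1.** *Let $x_j$ be the expected fraction of the jobs of stage $j$ that a $(1+\varepsilon)$-consistent algorithm places in $U_{j-1}$. Then $\sum_jx_j\le L/2$.*

*Proof.* Given the history through stage $j$, the server $u$ is uniform in $U_{j-1}$. The stage has $|U_{j-1}|/2$ jobs, so it adds expected load $x_j/2$ to $u$. After the closing sequence, $V_{\mathcal O}=A$. Therefore $A+\sum_jx_j/2\le(1+\varepsilon)A$, which gives $\sum_jx_j\le2\varepsilon A\le L/2$. □

**Theorem 2.** *For $m^{-1/2}\le\varepsilon\le1$, the optimal robustness of $(1+\varepsilon)$-consistent load balancing is $\Theta(\ln m/\varepsilon)$, with or without randomization. The lower bound holds even if all loads are $1$ or $\infty$.*

*Proof.* The main sequence has $\mathrm{OPT}=1$, since the jobs of stage $j$ can be matched to $U_{j-1}\setminus U_j$. By Lemma 1, some stage has $x_j\le1/2$. The expected average load of its spare servers is at least $A/2=\Omega(\ln m/\varepsilon)$. The upper bound is the black-box bound. □

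## 3 Online Resource Allocation

**Online Set Cover.** A system of unit-cost sets is known in advance, and some of its elements arrive and must be covered. Here we prove a converse to the black-box bound.

**Theorem 3.** *Let $0<\varepsilon\le1$. Suppose $\mathcal A$ is $(1+\varepsilon)$-consistent and $R$-robust on systems with at most $m+m/\varepsilon$ sets and $(n+1)m/\varepsilon$ elements. Then there is a $24\varepsilon R$-competitive algorithm, using no recommendations, for systems with $m$ sets and $n$ elements. It is deterministic if $\mathcal A$ is.*

*Proof.* For a power of two $p\le m/\varepsilon$, build a new system as follows. Replace each element $e$ by copies $(e,1),\dots,(e,p)$, each lying in the original sets that contain $e$. For each $i\le p$, add an element $z_i$ and a *bypass set* consisting of $z_i$ and all copies $(e,i)$.

In *session $p$* we run $\mathcal A$ on this system with fresh coins. For each request $e$, starting from the first, we present its $p$ copies and recommend their bypass sets. We buy every original set that $\mathcal A$ buys. The session *fails* if, after the copies of some request are served, these original sets do not cover that request. We begin with $p=1$ and double $p$ after each failure. If $p$ exceeds $m/\varepsilon$, we buy all $m\le\varepsilon p$ sets.

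Imagine session $p$ continued through the whole input. If $z_1,\dots,z_p$ were then presented, $\mathcal O$ would pay $p$ in total and $\mathcal A$ would own all $p$ bypass sets. By consistency, the session buys at most $\varepsilon p$ original sets in expectation. In a failed session, $\mathcal A$ has bought all bypass sets before any $z_i$ arrives. By robustness, this has probability at most $R\cdot\mathrm{OPT}/p$.

Let $p_0$ be the least power of two that is at least $4R\cdot\mathrm{OPT}$. Session $2^ip_0$ is reached with probability at most $4^{-i}$, independently of its own coins. The expected total cost is at most

$$2\varepsilon p_0+\sum_{i\ge1}4^{-i}2^i\varepsilon p_0=3\varepsilon p_0\le24\varepsilon R\cdot\mathrm{OPT}.\qquad\square$$

Consider systems with $N$ sets and $N$ elements, and let $\varepsilon\ge N^{-1/2}$. By the theorem, the robustness is at least $1/(24\varepsilon)$ times the optimal competitive ratio at size $\lfloor N^{1/5}\rfloor$. Alon et al. [3] place the deterministic competitive ratio at size $N$ between $\Omega(\ln^2N/\ln\ln N)$ and $O(\ln^2N)$. The deterministic black-box bound is therefore optimal within a factor $O(\ln\ln N)$.

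**Online Generalized Steiner Tree.** Up to $n$ pairs of vertices arrive and must be connected by buying edges. Berman and Coulston [8] give a deterministic $O(\ln n)$-competitive algorithm.

**Theorem 4.** *For $n^{-1/2}\le\varepsilon\le1$, the optimal robustness of a $(1+\varepsilon)$-consistent algorithm is $\Theta(\ln n/\varepsilon)$, with or without randomization. The lower bound holds even if all pairs contain a common root.*

*Proof.* The upper bound follows from (1). For the lower bound we add detours to the diamond graph of Imase and Waxman [13]. Let $L=\lfloor\frac13\log_2n\rfloor$ and $\Lambda=\max\{1,\lfloor1/(8\varepsilon)\rfloor\}$. The *detour* of a vertex of weight $\omega$ is a new path of $8\Lambda$ edges, each of length $\omega/8$.

A *cell of depth $j$* between $u$ and $w$ consists of two *halves* that share only $u$ and $w$. For $j=L$, a half is an edge of length $2^{-L}$. For $j<L$, a half consists of:

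- a new midpoint $v$ of weight $2^{-j-1}$;
- cells of depth $j+1$ between $u$ and $v$ and between $v$ and $w$;
- a detour from $v$ to $u$.

By induction, crossing a cell of depth $j$ costs at least $2^{-j}$. The whole graph consists of the root, a vertex $v_0$ of weight $1$, a cell of depth $0$ between them, and a detour from $v_0$ to the root.

The main sequence first requests $v_0$, and the top cell becomes *live*. In round $j=0,\dots,L$, each live cell of depth $j$ keeps a random half and discards the other. If $j<L$, the midpoint of the kept half is requested and its two cells become live. $\mathcal O$ always buys the detour, which ends at an earlier terminal or at the root. The terminals have total weight $W=1+L/2$, so $V_{\mathcal O}=\Lambda W$. They all lie on a path of length $1$ from the root, so $\mathrm{OPT}\le1$.

Let $M$ be the total weight of the terminals whose detour the algorithm does not fully own just after serving them. Let $Z$ be the length it buys in discarded halves during the main sequence. Consider a terminal of weight $2^{-j}$ counted in $M$. Its path to the root crosses one half of an adjacent live cell of depth $j$, and this half is later discarded with probability $1/2$. Different terminals use different cells. The discarded halves are edge-disjoint from each other and from the recommended detours. Hence $\mathbb E[Z]\ge\mathbb E[M]/2$, and the main sequence costs at least $Z+\Lambda(W-M)$. If $\Lambda=1$, this has expectation at least $W/2$ and we are done.

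Otherwise $\varepsilon\Lambda\le1/8$. The closing sequence requests all interior vertices of the recommended detours, making $8\Lambda2^L\le n$ requests in all. The algorithm must then own all but at most one edge of each such detour, so it pays at least $Z+\Lambda W-W/8$. Consistency gives $\mathbb E[Z]\le W/4$, and hence $\mathbb E[M]\le W/2$. The expected cost of the main sequence is therefore at least $\Lambda W/2$. □

## 4 The Facility Location Problem

A finite set of locations in a metric space is given. Location $w$ has opening cost $f_w>0$, and the largest cost $f_{\max}$ is at most $\kappa$ times the smallest. At most $n$ clients arrive, where $n$ is known. Each is connected irrevocably to an open facility. The cost is the sum of the opening costs and the connection distances. Throughout this section, $\rho=\ln n/\ln\ln n$.

We use two results of Fotakis [11]. There is a deterministic $O(\rho)$-competitive algorithm for arbitrary opening costs. Every randomized algorithm has ratio $\Omega(\rho)$, even for equal costs and known $n$.

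**Theorem 5.** *Let $\kappa\ge1$ and $n^{-1/2}\le\varepsilon\le1$. The optimal robustness of a $(1+\varepsilon)$-consistent randomized algorithm is*

$$\Theta\left(\frac1\varepsilon+\rho\min\left\{\frac1\varepsilon,\sqrt{\frac{\kappa\ln\ln n}{\varepsilon}}\right\}\right).\tag{2}$$

*For deterministic algorithms it is*

$$\Theta\left(\frac{\ln n}{\varepsilon\ln(\ln n+1/(\kappa\varepsilon))}\right).\tag{3}$$

*The upper bounds are attained in polynomial time. The lower bounds hold on tree metrics in which every point is a location.*

The intuition for the square root is as follows. Take unit opening costs, and suppose the recommended facilities approach an optimal facility gradually. Suppose we open one only when it shortens connections by a fraction $\theta$. Then we open about $\ln n/\theta$ facilities and overpay a fraction $\theta$ of the connection cost. If the connection cost is about $\rho$, we can afford this once $\mathcal O$ has spent $\theta\rho/\varepsilon$. Balancing the two terms gives $\sqrt{\rho\ln n/\varepsilon}$. Randomization is what allows us to bring the connection cost down to $\rho$ without losing consistency.

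Clients are named by their arrival times. We write $o_t$ for the recommended facility, $a_t=d(t,o_t)$ for its distance, and $w_t(\mathcal O)$ for the cost of $\mathcal O$ through time $t$. Let $b_t=\min_w\{f_w+d(t,w)\}$. A solution is *normal* if it connects every client $t$ at distance at most $b_t$. When $a_t>b_t$, replacing $o_t$ by the minimizer does not increase $V_{\mathcal O}$. Our algorithms may therefore assume that $\mathcal O$ is normal. A similar calibration appears in [15].

The auxiliary procedures below are only simulated. A facility is actually bought when a client is first connected to it.

### 4.1 Reducing the connection cost

The procedure in Figure 1 searches for good facilities of its own and uses $\mathcal O$ as a fallback. Its parameters are $h\ge8$ and $\lambda\ge1$. Paying for facilities out of connection costs, and separating inner from outer clients in the analysis, are ideas of Meyerson [21] and Fotakis [11].

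> **Procedure $\mathcal S(h,\lambda)$:** Start with a set $F$ of facilities and no active clients.
>
> For each client $t$:
>
> 1. Let $\delta_t=\min\{a_t,d(t,F)\}$. Serve $t$ at this distance, from $o_t$ or from $F$.
> 2. Make $t$ active. Say that $t$ *supports* location $w$ if $d(t,w)\le\delta_t/h$.
> 3. While the active supporters of some $w$ have total $\delta$ at least $\lambda f_w$, add $w$ to $F$ and deactivate them.

Figure 1: The search procedure.

A *run* is an execution of $\mathcal S$ on an interval of clients. The facilities added during a run cost at most $\sum_t\delta_t/\lambda$, since each client pays for at most one.

We will restart the procedure many times, so we need a bound that telescopes over runs. A set of facilities is *stable at time $s$* if adding any one location does not lower its cost as an offline solution for clients $1,\dots,s$.

Put $\beta=h/4\ge2$. For a location $c$, let $\ell_c(t)$ be the largest integer $\ell\ge1$ such that at least $\beta^\ell$ of the first $t$ clients lie within distance $f_c\beta^{-\ell}$ of $c$. If there is none, let $\ell_c(t)=0$. This is a discrete version of the radius of Mettu and Plaxton [20]. It is nondecreasing in $t$ and at most $\log_\beta n$.

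**Lemma 6.** *Consider a run on clients $s,\dots,s'$ whose initial set is stable at time $s$. Take any solution serving these clients, with facility set $C$ and connection distances $r_t$. Then*

$$\sum_{t=s}^{s'}\delta_t\le h\sum_{t=s}^{s'}r_t+3\lambda\sum_{c\in C}f_c\big(\ell_c(s')-\ell_c(s)+4\big).$$

*If the initial set is empty, the bound holds with $\ell_c(s)$ replaced by $0$.*

*Proof.* Call $t$ *inner* if $r_t\le\delta_t/h$. The other clients contribute at most the first term. Fix $c\in C$, put $y_i=f_c\beta^{-i}$, and consider the inner clients assigned to $c$. Each of them supports $c$. Normality gives $\delta_t\le f_c+r_t$, and the triangle inequality gives $\delta_t\le d(c,F)+r_t$. Since $r_t\le\delta_t/8$,

$$\delta_t\le\tfrac87\min\{f_c,d(c,F)\},\tag{4}$$

where $F$ is taken at the arrival of $t$.

Let $\ell=\ell_c(s)$, or $\ell=0$ if the initial set is empty. If $\ell\ge1$, the initial set has a facility within $3y_\ell$ of $c$. Otherwise adding $c$ would save more than $y_\ell$ for each of at least $\beta^\ell$ clients, hence more than $f_c$, contradicting stability. For every $\ell\ge0$, (4) now gives $\delta_t\le4y_\ell\le y_{\ell-2}$.

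Let $\ell'=\ell_c(s')$. Inner clients with $\delta_t\le y_{\ell'+1}$ lie within $y_{\ell'+1}$ of $c$. There are fewer than $\beta^{\ell'+1}$ of them, so they contribute at most $f_c$. Divide the remaining ones into $\ell'-\ell+3$ classes, where class $i$ has $\delta_t\in(y_{i+1},y_i]$.

Once a member of class $i$ is deactivated, we have $d(c,F)\le2y_i/h$. By (4), all later inner clients of $c$ have $\delta_t\le4y_i/h=y_{i+1}$. So when the last member of the class arrives, all earlier members are still active. They support $c$, so their total is below $\lambda f_c$. The class therefore contributes at most $\lambda f_c+2f_c\le3\lambda f_c$. Summing over classes and over $c$ proves the lemma. □

Next we follow the search procedure with a probability that grows with the connection cost of $\mathcal O$. The expected savings then pay for the restarts. Multiplicative rules of this kind come from prediction with expert advice; see [9, 16].

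**Lemma 7.** *There is a randomized online algorithm $\mathcal O'$, together with a deterministic online division of the clients into early and late, such that $\mathcal O'$ is normal and:*

*(a) $\mathcal O'$ serves the early clients as $\mathcal O$ does, at total opening and connection cost $O(\mathrm{OPT}/\varepsilon)$;*

*(b) $\mathbb E[V_{\mathcal O'}]\le(1+120\varepsilon)V_{\mathcal O}$;*

*(c) the expected connection cost of the late clients is $O(\rho\cdot\mathrm{OPT})$.*

*Proof.* At time $t$, compute a constant-factor approximate solution for the first $t$ clients, for example by [14]. Add locations one at a time while this lowers its cost. The result $S_t$ is stable. Let $G_t$ be the least power of two that is at least the cost of each of $S_1,\dots,S_t$ on its own prefix. Then $a_t\le b_t\le G_t=O(\mathrm{OPT})$.

Client $t$ is *early* if $w_t(\mathcal O)<G_t/\varepsilon$, and it is then served as recommended. Applying this inequality to the last early client proves (a).

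A *phase* is a maximal interval on which $G_t$ has one value $G$. Its late clients form a suffix, which we divide into runs of $\mathcal S(8\sqrt{\ln n},1)$. A run beginning at $s$ has initial set $S_s$. It ends as soon as its total $\delta$ reaches $13G$, or when the phase ends. Its total $\delta$ is thus at most $14G$. Its initial set, added facilities and connections together cost at most $B=30G$.

Suppose $T$ runs of the phase reach $13G$. Apply Lemma 6 to each, using an optimal solution for the prefix that ends with the phase. This solution costs at most $G$. The differences of the $\ell_c$ telescope, so

$$13GT\le hG+3G\log_\beta n+12GT.$$

Hence the phase has at most $T+1=O(\rho)$ runs.

Draw $U$ uniformly from $[0,1)$. Set $q=1$ before the first late client of each phase. A late client $t$, arriving when $q=q_t$, is served as in $\mathcal S$ if $U<q_t$, and as in $\mathcal O$ otherwise. Then update

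$$q\leftarrow\min\{1,\ q(1+a_t/(2B))\}.$$

At the end of each run, halve $q$. Neither the runs nor the values of $q$ depend on $U$. Every connection distance is at most $a_t$, so $\mathcal O'$ is normal.

For (b), let $\hat q$ be the value of $q$ just before the halving that ends a run. Since $q$ does not decrease within a run, the probability that we ever follow this run is at most $\hat q$. Over a phase, the total decrease of $q$ is at most $1$ plus its total increase. Thus

$$\sum_{\text{runs}}\frac{\hat q}{2}\le1+\sum_t\frac{q_ta_t}{2B}.$$

Apart from facilities that $\mathcal O$ also opens, the late clients of the phase therefore have expected cost at most

$$\sum_t(1-q_t)a_t+B\sum_{\text{runs}}\hat q\ \le\ \sum_ta_t+60G.$$

The phases with late clients have distinct powers of two $G\le\varepsilon V_{\mathcal O}$. Summing over them gives (b).

For (c), note that $\ln q$ starts at $0$, never exceeds $0$, and falls by $\ln2$ per run. Its total increase in a phase is therefore $O(\rho)$. An update that is not truncated at $1$ raises it by at least $a_t/(4B)$. Clients with such updates thus have $\sum_t a_t=O(\rho G)$. Each run has at most one truncated update with $q_t<1$, and there $a_t\le G$. Hence the expected connection cost of the late clients of the phase is at most

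$$\sum_t(1-q_t)a_t+\sum_t\delta_t=O(\rho G).$$

Summing the geometric series over phases gives (c). □

### 4.2 Reducing the opening cost

The procedure in Figure 2 receives a normal online solution and keeps only some of its facilities. In the figure and in Lemma 8, $o_t$ and $a_t$ refer to that solution. Put $\tau=\varepsilon f_{\max}$, and let $d(t,\emptyset)=\infty$.

> **Procedure $\mathcal T(\varepsilon)$:** Start with $F=\emptyset$ and no active clients.
>
> For each client $t$:
>
> 1. Let $g_t=\min\{\tau,\ (d(t,F)-a_t)^+\}$.
> 2. If $g_t=\tau$, add $o_t$ to $F$ and declare $t$ *settled*. Otherwise make $t$ active. Say that $t$ *supports* location $w$ if $d(t,w)\le g_t/8$.
> 3. While the active supporters of some $w$ have total $g$ at least $\tau$: add to $F$ the facility nearest to $w$ among those recommended for them, deactivate them, and declare them settled.
> 4. Serve $t$ from the nearest facility in $F$.

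Figure 2: The thinning procedure.

Client $t$ is connected at distance at most $a_t+g_t$. Each opening costs at most $\tau/\varepsilon$ and settles clients of total $g$ at least $\tau$. For $\varepsilon\le1$ it follows that

$$V_{\mathcal T}\le\sum_ta_t+\frac2\varepsilon\sum_tg_t.\tag{5}$$

**Lemma 8.** *Suppose $\kappa\varepsilon\le1$, and run $\mathcal T$ on any subsequence of the clients. For every $\theta\in(0,1]$,*

$$\sum_tg_t\le\theta\sum_ta_t+\left(8+\frac{10\kappa\varepsilon\ln(4n)}{\theta}\right)\mathrm{OPT}.$$

*Proof.* Once $t$ is settled, we have $d(t,F)\le a_t+g_t/4$. This is clear in step 2. In step 3, the added facility is within $d(w,o_t)\le a_t+g_t/8$ of $w$, and $w$ is within $g_t/8$ of $t$.

Fix an optimal solution. Call a client $t$, served in it by $c$ at distance $r_t$, *critical* if

$$g_t>\max\{8r_t,\ \theta a_t,\ f_c/n\}.$$

The other clients contribute at most $\theta\sum_ta_t+8\,\mathrm{OPT}$.

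Fix $c$. For each of its critical clients, put $p_t=a_t+\frac78g_t$. At the arrival of $t$,

$$d(c,F)\ge a_t+g_t-r_t\ge p_t.$$

Since $p_t\le2g_t/\theta$, once $t$ is settled we have

$$d(c,F)\le a_t+\tfrac38g_t=p_t-\tfrac12g_t\le(1-\theta/4)p_t.$$

So every critical client $t'$ of $c$ that arrives after $t$ is settled has $p_{t'}\le(1-\theta/4)p_t$.

By normality, $p_t\le f_c+r_t+\frac78g_t\le f_c+\tau\le2f_c$. Also $p_t>f_c/(2n)$. Cover this range by at most $5\ln(4n)/\theta$ intervals of the form $((1-\theta/4)y,\,y]$, and group the critical clients of $c$ by the interval containing $p_t$. When the last member of a group arrives, no earlier member is settled. The earlier members are therefore active supporters of $c$, with total $g$ below $\tau$. Each group thus contributes at most $2\tau\le2\kappa\varepsilon f_c$. Summing over groups and over $c$ completes the proof. □

### 4.3 The upper bounds

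The last ingredient is the switching rule of [19], with one change. That rule compares the costs of two algorithms. We compare the cost of the first with the amount by which the second exceeds it.

**Lemma 9.** *Let $\mathcal B$ and $\mathcal Q$ be online solutions. Suppose numbers $X_1\le X_2\le\dots$, with final value $X$, are available online. Suppose $X_t$ is at least the sum of:*

- *the opening costs of the facilities used through time $t$ by $\mathcal Q$ but not by $\mathcal B$;*
- *the positive parts of the differences between the connection distances of $\mathcal Q$ and $\mathcal B$, over clients $1,\dots,t$.*

*Follow $\mathcal Q$ at time $t$ if $X_t\le\varepsilon w_t(\mathcal B)$, and follow $\mathcal B$ otherwise. The resulting cost is at most $\min\{(1+\varepsilon)V_{\mathcal B},\ V_{\mathcal Q}+X/\varepsilon\}$.*

*Proof.* If $t$ is the last time we follow $\mathcal Q$, the cost is at most $V_{\mathcal B}+X_t\le(1+\varepsilon)V_{\mathcal B}$. If $t$ is the last time we follow $\mathcal B$, it is at most $V_{\mathcal Q}+w_t(\mathcal B)\le V_{\mathcal Q}+X/\varepsilon$. If either time does not exist, the corresponding bound is immediate. □

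*Proof of the upper bound in (2).* If $\kappa\varepsilon\ln\ln n\ge1$, the black-box bound suffices. Otherwise put $\theta=\sqrt{\kappa\varepsilon\ln\ln n}<1$ and take $\mathcal O'$ from Lemma 7. Let $\mathcal Q$ serve the early clients as $\mathcal O'$ does. Let it serve the late clients by running $\mathcal T$ on them, with input $\mathcal O'$.

Apply Lemma 9 with $\mathcal B=\mathcal O'$, and with $X_t$ equal to the total $g$ so far. By Lemmas 7(c) and 8,

$$\mathbb E[X]=O\left(1+\theta\rho+\frac{\kappa\varepsilon\ln n}{\theta}\right)\mathrm{OPT}=O(1+\theta\rho)\,\mathrm{OPT}.$$

By (5) and Lemma 7(a, c), the expected cost is $O(1/\varepsilon+\rho+\theta\rho/\varepsilon)\,\mathrm{OPT}$. Since $\theta/\varepsilon=\sqrt{\kappa\ln\ln n/\varepsilon}\ge1$, this is the bound in (2).

The expected cost is also at most $(1+\varepsilon)(1+120\varepsilon)V_{\mathcal O}\le(1+241\varepsilon)V_{\mathcal O}$. Running the algorithm with $\varepsilon/241$ in place of $\varepsilon$ gives the claim. □

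*Proof of the upper bound in (3).* If $1/(\kappa\varepsilon)\le64\ln n$, the black-box bound suffices. Otherwise put $h=(\kappa\varepsilon)^{-1/2}\ge8$ and $\psi=4+\log_{h/4}n$. Let $\mathcal S$ be a single run of $\mathcal S(h,h)$ on all clients, started from the empty set. By Lemma 6, its connection cost is at most $4h\psi\,\mathrm{OPT}$. Its added facilities therefore cost at most $4\psi\,\mathrm{OPT}$.

Let $\mathcal Q$ be $\mathcal T$ with input $\mathcal S$. Lemma 8 with $\theta=1/h$ gives

$$\sum_tg_t\le\big(4\psi+8+10\ln(4n)/h\big)\mathrm{OPT}=O(\psi)\,\mathrm{OPT}.$$

Apply Lemma 9 with $\mathcal B=\mathcal O$. Let $X_t$ be the total $g$ so far plus the cost of the facilities added by $\mathcal S$ so far. This choice is valid because $\mathcal S$ never connects a client at a greater distance than $\mathcal O$ does. The result is $(1+\varepsilon)$-consistent. By (5) and $h\le1/\varepsilon$, it costs $O(\psi/\varepsilon)\,\mathrm{OPT}$. Finally, $64\ln n<h^2\le\sqrt n$ implies $\psi=O(\ln n/\ln(\ln n+h^2))$. □

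### 4.4 Tight examples

For $\varepsilon>1/64$, both lower bounds follow from the $\Omega(\rho)$ bound of [11], by letting any fixed deterministic online algorithm play the role of $\mathcal O$. So assume $\varepsilon\le1/64$, and put

$$\varphi=\min\left\{\kappa,\frac1{64\varepsilon}\right\}\ge1,\qquad z=\frac1{64\varepsilon\varphi}\ge1.$$

**The tree.** We add leaves to the tree used by Fotakis [11]. The parameters are integers $L,k\ge1$ and reals $\sigma>1$ and $0<\mu\le1/2$. Put $\Gamma=2L\lceil k\mu\rceil$, and define

$$d_{1,0}=\mu,\qquad d_{j,i}=\sigma^{-i}d_{j,0},\qquad d_{j+1,0}=d_{j,k}/\Gamma.$$

The *backbone* is a complete binary tree with levels $1,\dots,L$. A node at level $j>1$ is at distance $d_{j,0}$ from its parent. Each backbone node at level $j$ also has $2k$ *pendant leaves*, two at distance $d_{j,i}$ for each $i=1,\dots,k$. Backbone nodes have opening cost $1$, and pendant leaves have opening cost $\varphi$. Subtrees include their pendant leaves.

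The main sequence follows a path $v_1,\dots,v_L$ down the backbone. Stage $j$ consists of $k$ batches, and batch $i$ has $\lceil\mu/d_{j,i}\rceil$ clients at $v_j$. For the whole batch, $\mathcal O$ recommends one of the two pendant leaves of $v_j$ at distance $d_{j,i}$. Its connection cost per batch lies in $[\mu,2\mu]$.

The distance from $v_j$ to $v_L$ is at most $2d_{j,k}/\Gamma$. A facility at $v_L$ therefore serves each batch at cost at most $2/(Lk)$. On the main sequence, then,

$$V_{\mathcal O}\le2\varphi Lk,\qquad\mathrm{OPT}\le3.\tag{6}$$

The closing sequence places $\lceil\varphi/d_{L,k}\rceil$ clients at each recommended leaf, and $\mathcal O$ serves them there for free. The total number of clients is at most

$$\frac{4\varphi Lk}{d_{L,k}}=\frac{4\varphi Lk\sigma^k}{\mu}(\sigma^k\Gamma)^{L-1}.\tag{7}$$

Any algorithm $\mathcal A$ ends up paying at least $\varphi$ for each recommended leaf, either by opening it or by connecting its closing clients elsewhere. Let $Z$ be the cost of the facilities that $\mathcal A$ opens in the main sequence and $\mathcal O$ never recommends. Let $\Delta$ be the connection cost of $\mathcal A$ minus that of $\mathcal O$ on the main sequence. After the closing sequence, $V_{\mathcal A}\ge V_{\mathcal O}+Z+\Delta$. Consistency and (6) therefore imply

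$$\mathbb E[Z+\Delta]\le2\varepsilon\varphi Lk.\tag{8}$$

Call an opening in the main sequence *speculative* if its location has not been recommended up to and including the current client. Suppose no speculative opening has been made in the subtree of $v_j$. During batch $i$ of stage $j$, the only open facilities in that subtree are then among the first $i$ recommended leaves of $v_j$. Facilities outside it are at distance at least $d_{j,0}$. This gives the following observation.

$(*)$ *As long as the subtree of $v_j$ contains no speculative opening, each client of batch $i$ pays at least $d_{j,i}$. It pays at least $\sigma d_{j,i}$ if its recommended leaf is closed.*

In particular, a full batch served under this condition without its leaf adds at least $\eta=(\sigma-1)\mu$ to $\Delta$.

**Lemma 10.** *Every $(1+\varepsilon)$-consistent randomized algorithm has robustness $\Omega\big(\rho\min\{1/\varepsilon,\sqrt{\kappa\ln\ln n/\varepsilon}\}\big)$.*

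*Proof.* Choose

$$k=\left\lfloor\min\{z,\sqrt{z\ln\ln n}\}\right\rfloor,\quad\mu=\frac1{16k},\quad\sigma=1+\frac kz,\quad L=1+\left\lfloor\frac{\rho}{12}\right\rfloor.$$

Then $\eta=4\varepsilon\varphi$, $k\eta\le1/16$, $\sigma^k\le\ln n$ and $\Gamma=2L\le\ln n$. Also $64\varphi k^2\le\ln\ln n/\varepsilon$. So (7) is at most $n^{2/3}\ln^3n\le n$.

Choose the path and all recommended leaves by independent fair coins. Let $S$ be the number of speculative openings. Given the history at the time of such an opening, its location is never recommended with probability at least $1/2$. Hence $\mathbb E[Z]\ge\mathbb E[S]/2$.

Call stage $j$ *spoiled* if a speculative opening made by the end of that stage lies in the subtree of $v_j$. Let $J$ be the number of spoiled stages. Given the history, an opening made in stage $j'$ spoils stage $j\ge j'$ with probability at most $2^{-(j-j')}$. Hence $\mathbb E[J]\le2\,\mathbb E[S]\le4\,\mathbb E[Z]$.

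Let $M$ be the number of recommended leaves that are still closed at the end of the main sequence. At least $M-kJ$ of them belong to unspoiled stages. In a spoiled stage the algorithm saves at most $2k\mu=1/8$ in connection cost. By $(*)$,

$$\Delta\ge\eta(M-kJ)-J/8\ge\eta M-J/4.$$

Thus $\mathbb E[Z+\Delta]\ge4\varepsilon\varphi\,\mathbb E[M]$, and (8) gives $\mathbb E[M]\le Lk/2$. The expected opening cost on the main sequence is therefore at least $\varphi Lk/2$. By (6), the robustness is at least $\varphi Lk/6$.

If $\varphi<\kappa$, then $\varphi k=1/(64\varepsilon)$. Otherwise

$$\varphi k\ge\frac12\min\left\{\frac1{64\varepsilon},\sqrt{\frac{\kappa\ln\ln n}{64\varepsilon}}\right\}.$$

Since $L\ge\rho/12$, the lemma follows. □

**Lemma 11.** *Every $(1+\varepsilon)$-consistent randomized algorithm has robustness $\Omega(1/\varepsilon)$.*

*Proof.* Take a star with $K=\lfloor1/(2\varepsilon)\rfloor$ leaves, edges of length $1/K$, and unit opening costs. The main sequence has one client at each leaf, and $\mathcal O$ opens that leaf. The closing sequence has $K$ more clients at each leaf. There are $K+K^2\le n$ clients in all.

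Let $M$ be the number of leaves still closed after the main sequence. After the closing sequence, $V_{\mathcal A}\ge K+M/K$ and $V_{\mathcal O}=K$. Hence $\mathbb E[M]\le\varepsilon K^2\le K/2$. The main sequence thus has expected cost at least $K/2$, while the solution that opens only the center costs $2$. □

**Lemma 12.** *Every $(1+\varepsilon)$-consistent deterministic algorithm has robustness $\Omega\big(\ln n/(\varepsilon\ln(\ln n+1/(\kappa\varepsilon)))\big)$.*

*Proof.* We may assume that the algorithm opens a facility only to serve the current client, since postponing openings never increases its cost. Use the tree with

$$k=\lfloor z\rfloor,\quad\mu=\frac12,\quad\sigma=1+\frac1z,\quad L=1+\left\lfloor\frac{\ln n}{4\ln(6k\ln n)}\right\rfloor.$$

Then $\eta=32\varepsilon\varphi$, $\sigma^k\le e$, $\sigma^k\Gamma\le6k\ln n$ and $\varphi k\le1/(64\varepsilon)$. So (7) is at most $n^{3/4}\ln n\le n$.

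We build the main sequence by simulating the algorithm. If it makes a speculative opening in the subtree of $v_j$ during stage $j$, we *cut* the stage immediately after that client. If $j<L$, we continue at a child whose subtree avoids the new facility. All other choices are arbitrary. By induction, each stage begins with no open facility in its subtree. Omitting clients preserves (6) and (8).

Let $J$ be the number of cut stages. The opening that causes a cut is never recommended, so it adds at least $1$ to $Z$. Its client saves at most $\mu=1/2$ relative to $\mathcal O$. Observation $(*)$ applies to every other client. Let $M$ count the recommended leaves of uncut stages that remain closed after the main sequence. Then (8) gives

$$J/2+32\varepsilon\varphi M\le2\varepsilon\varphi Lk\le L/32.$$

Hence $J\le L/16$ and $M\le Lk/16$. The algorithm thus opens at least $\frac78Lk$ leaves, each of cost $\varphi$, while $\mathrm{OPT}\le3$. Since $\varphi k\ge1/(128\varepsilon)$, the robustness is $\Omega(L/\varepsilon)$. The bound $k\le\max\{1,1/(\kappa\varepsilon)\}$ completes the proof. □

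Lemmas 10 and 11 give the lower bound in (2), and Lemma 12 gives the lower bound in (3). Together with Section 4.3, this proves Theorem 5.

## 5 Conclusion

In the range of $\varepsilon$ studied here, the black-box bound of [19] has the optimal order for load balancing, Steiner tree, and facility location with unrestricted opening costs. For set cover it is optimal up to a polynomial change of size. For facility location with comparable opening costs and small $\varepsilon$ it can be beaten, and Theorem 5 gives the order of the best possible improvement.

We have not determined the leading constants or treated $\varepsilon<n^{-1/2}$, and our facility location algorithms need an upper bound on the number of clients. It would be useful to know whether the same trade-offs can be attained without such a bound.
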